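# The Free Lunch in High Dimensions: Gradient Averaging Makes One Sketch per Sample Efficient at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ye and Na (2026) showed that feeding a moving average of gradients to an online sketched Newton method gives the averaged iterate the minimax optimal limiting covariance. Their theorem keeps the dimension $d$ fixed, has no rate, and requires order $d\log d$ rank-one sketches per sample. We prove a finite-sample version whose constants are free of $d$ and which needs a single Gaussian or Kaczmarz sketch per sample. After $T$ samples, the error of the averaged iterate agrees with the efficient linear statistic in Euclidean norm once $T\gg d$, and in each direction once $T\gg d^2$. Over our problem class, no estimator can improve either sample size. For least squares with a fixed Hessian approximation, the optimal covariance is reached in operator norm once $T\gg d\log d$, which is sharp for Kaczmarz sketches. We also obtain online confidence intervals in growing dimension, and recover the fixed-dimensional theorem with a rate under finite gradient variance.

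## 1 Introduction

Our setting is the stochastic program

$$
\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)],\tag{1}
$$

whose minimizer $x^\star$ is to be estimated from an i.i.d. stream $\xi_0,\xi_1,\dots$. Put $B^\star=\nabla^2f(x^\star)$ and $\Omega=(B^\star)^{-1}\mathrm{Cov}(\nabla F(x^\star;\xi))(B^\star)^{-1}$. Given iterates $x_t$, a burn-in $n\ge0$ and $N=T-n$, define

$$
\bar x_{n,T}=\frac1N\sum_{t=n}^{T-1}x_t,\qquad L_{n,T}=-\frac1N\sum_{t=n}^{T-1}(B^\star)^{-1}\nabla F(x^\star;\xi_t).\tag{2}
$$

We call the average *efficient* when its error equals $L_{n,T}$ to leading order. The covariance $\Omega/N$ of this statistic is locally asymptotically minimax (Duchi and Ruan, 2021). It is attained by averaged stochastic gradient descent (SGD; Polyak and Juditsky, 1992) and by Newton methods that estimate the inverse Hessian (Godichon-Baggioni et al., 2026).

Sketched Newton methods instead apply $\tau$ randomized projections to each Newton system. This randomness enlarges the limiting covariance (Na and Mahoney, 2025; Wang, Du and Na, 2026; Du et al., 2026). Wang, Ye and Na (2026), henceforth WYN, discovered that the averaged iterate becomes efficient again if the solver is given a moving average of the gradients.

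Their theorem leaves two gaps. First, sketching is meant for large $d$, and a limit at fixed $d$ does not say how many samples are needed. Second, the theorem requires nearly exact solves. With rank-one sketches its hypothesis forces $\tau\ge(d-1)\log(8d)$, and then the method without gradient averaging already has covariance trace at most $(1+1/\tau)\operatorname{tr}\Omega$. The large loss, of order $d/\tau$, occurs at small $\tau$ (Appendix A). This leads to our question:

*With one sketch per sample, how many samples does gradient averaging need to restore efficiency?*

We show that it needs no more, in order of magnitude, than the best estimator with unlimited computation. We keep the recursion of WYN and scale its stepsizes with $d$. Our finite-sample results are as follows.

| Error measure | Setting | Relative remainder | Efficient once | Sample size is sharp for |
|---|---|---|---|---|
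| Euclidean norm | general $f$ | $(d/T)^{1/6}$ | $T\gg d$ | all estimators |
| Each direction | general $f$ | $(d^2/T)^{1/6}$ | $T\gg d^2$ | all estimators |
| Covariance in operator norm | quadratic $f$, fixed Hessian approximation | $(d\log d/T)^{1/6}$ | $T\gg d\log d$ | Kaczmarz sketches, fixed $\tau$ |

Without sketching, Tang et al. (2023) give finite-sample results for averaged SGD with momentum. Agrawalla et al. (2025) treat linear functionals of least-squares SGD in nearly linear dimension, and Belomestny et al. (2026) study lower bounds for inference with averaged SGD. Momentum is also known to help compressed optimization (Fatkhullin et al., 2023). We know of no earlier efficiency theorem for sketched Newton methods in growing dimension.

Three **challenges** arise.

**(a)** A rescaled rank-one step has mean of order one but second moment of order $d$. The usual bound on the gradient tracking error, through Young's inequality, then loses a factor $\sqrt d$ in the stepsize. We avoid the loss by measuring the tracking error with a Fenchel–Young gap. Conjugate functions serve as potentials for related dynamics in Bach (2015) and Maddison et al. (2018).

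**(b)** For small $\tau$ the solver is far from exact, and its standard contraction bound is vacuous. We need two-sided bounds on its mean action that hold from the first step.

**(c)** A Euclidean moment bound overstates the error in a single direction by $\sqrt d$. We therefore control second-moment matrices in operator norm, using a version of the Polyak–Juditsky decomposition for the coupled recursion.

Our **contributions** are the following.

**(a)** We prove a global moment bound and a finite-sample linear representation with dimension-free constants (Theorems 3.5, 4.1 and 4.2).

**(b)** We show that the resulting sample sizes are optimal (Theorem 4.5).

**(c)** We recover the averaged-iterate theorem of WYN under weaker conditions (Corollary 4.3). We also justify random-scaling inference, which they left open (Corollary 4.4).

**Notation.** Throughout, $d\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. The coordinate vectors are $\mathbf e_j$, and $\Delta_t=x_t-x^\star$. For a random vector $X$ let

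$$
\|X\|_{\rm w}^2=\|\mathbb E XX^\top\|=\sup_{\|v\|=1}\mathbb E(v^\top X)^2 .
$$

This defines a norm, with $\|X\|_{\rm w}^2\le\mathbb E\|X\|^2\le d\|X\|_{\rm w}^2$. For martingale differences, $\|\sum_iX_i\|_{\rm w}^2\le\sum_i\|X_i\|_{\rm w}^2$.

## 2 Preliminaries

• **Accelerated sketch-and-project.** To solve $Bz=-m$ approximately, start from $z_0=v_0=0$. For $j=0,\dots,\tau-1$, draw an independent sketch $S_j$ and set

$$
\begin{aligned}
y_j&=\alpha v_j+(1-\alpha)z_j,& w_j&=BS_j(S_j^\top B^2S_j)^\dagger S_j^\top(By_j+m),\\
z_{j+1}&=y_j-w_j,& v_{j+1}&=\beta v_j+(1-\beta)y_j-\gamma w_j.
\end{aligned}\tag{3}
$$

Let $\tilde Z=BS(S^\top B^2S)^\dagger S^\top B$, $Z=\mathbb E\tilde Z$ and $\mu=\lambda_{\min}(Z)$. Let $\nu$ be the least number with $\mathbb E[\tilde ZZ^{-1}\tilde Z]\preceq\nu Z$. With $r=\sqrt{\mu/\nu}$, the parameters are $\alpha=r/(1+r)$, $\beta=1-r$ and $\gamma=(\mu\nu)^{-1/2}$. They play no role when $\tau=1$.

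The output is $z_\tau=-(I-\tilde K)B^{-1}m$ for a random matrix $\tilde K$ that does not depend on $m$. Write $K=\mathbb E\tilde K$. Gower et al. (2018) proved

$$
1\le\nu\le1/\mu,\qquad \mathbb E\tilde K^\top\tilde K\preceq2(1-r)^\tau I.\tag{4}
$$

A *Gaussian* sketch is $S\sim\mathcal N(0,I)$. A *Kaczmarz* sketch is $S=\mathbf e_j$ with probability $\|B\mathbf e_j\|^2/\|B\|_F^2$, as in Strohmer and Vershynin (2009). Given the column norms, a Kaczmarz step costs $O(d)$.

• **Sketched Newton with gradient averaging.** The method of WYN is

$$
m_t=(1-\eta_t)m_{t-1}+\eta_t\nabla F(x_t;\xi_t),\qquad x_{t+1}=x_t-\varphi_t(I-\tilde K_t)B_t^{-1}m_t.\tag{5}
$$

Here $\tilde K_t$ comes from (3) with fresh sketches. The matrix $B_t$ is the Hessian average $\tilde B_t=t^{-1}\sum_{i<t}\nabla^2F(x_i;\xi_i)$ with its eigenvalues clipped to $[\gamma_{B,t},\Upsilon_{B,t}]$. The initial $B_0$ is any symmetric matrix with spectrum in its clipping interval.

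• **Existing theory.** WYN fix $d$ and impose the following conditions.

- **(W1)** $f$ and $F(\cdot;\xi)$ are $C^2$, and $f$ is strongly convex and smooth with Lipschitz Hessian. Sample gradients and Hessians are unbiased. Their noises have moments of order $q_g$ and $2$, bounded by multiples of $1+\|x-x^\star\|^{q_g}$ and $1+\|x-x^\star\|^2$ respectively. We read these conditions as holding at every $x$.
- **(W2)** The clipping levels are positive and predictable. Almost surely, their ratio is bounded and they eventually enclose the spectrum of $B^\star$.
- **(W3)** The sketches are i.i.d., with $\mu_t\ge\gamma_S>0$ and $\mathbb E\|S\|\|S^\dagger\|<\infty$. Moreover, $\tau(1-r_t)^{\tau-2}\le\gamma_{B,t}/(8\Upsilon_{B,t})$ for all $t$.
- **(W4)** $\varphi_t=C_\varphi(t+1)^{-\varphi}$ and $\eta_t=C_\eta(t+1)^{-\eta}$, with $C_\varphi>0$, $0<C_\eta\le1$ and $1/2<\eta<\varphi<1$. The initialization is $m_0=\nabla F(x_0;\xi_0)$.

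**Theorem 2.1 (WYN).** *Under (W1)–(W4) with $q_g>2$, we have $\sqrt T(\bar x_{0,T}-x^\star-L_{0,T})=o_p(1)$. Hence $\sqrt T(\bar x_{0,T}-x^\star)\xrightarrow{d}\mathcal N(0,\Omega)$.*

## 3 Global Convergence in Growing Dimension

We rescale the second update in (5) as

$$
x_{t+1}=x_t-h_t\tilde Q_tm_t,\qquad h_t=\frac\tau d\varphi_t,\qquad\tilde Q_t=\frac d\tau(I-\tilde K_t)B_t^{-1}.\tag{6}
$$

The recursion starts from a square-integrable pair $(x_0,m_{-1})$. Let $\mathcal F_{t-1}$ contain everything generated before $\xi_t$, and let $\mathcal F_{t-0.5}$ also contain $\xi_t$. Put $Q_t=\mathbb E[\tilde Q_t\mid\mathcal F_{t-0.5}]$. One constant $\kappa\ge1$ controls all our assumptions.

**Assumption 3.1.** $\kappa^{-1}I\preceq\nabla^2f\preceq\kappa I$, and $\nabla^2f$ is $\kappa$-Lipschitz.

**Assumption 3.2.** The noise $\varepsilon(x;\xi)=\nabla F(x;\xi)-\nabla f(x)$ has mean zero, and for every $x$,

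$$
\|\varepsilon(x^\star;\xi)\|_{\rm w}\le\kappa,\qquad\|\varepsilon(x;\xi)-\varepsilon(x^\star;\xi)\|_{\rm w}\le\kappa\|x-x^\star\|.
$$

**Assumption 3.3.** Almost surely, $\|Q_t\|\le\kappa$, $v^\top Q_tv\ge\|v\|^2/\kappa$ for all $v$, and $\mathbb E[\tilde Q_t^\top\tilde Q_t\mid\mathcal F_{t-0.5}]\preceq\kappa dI$.

Assumption 3.2 allows total noise variance of order $d$, as regression requires (Appendix A). Theorems 3.5 and 4.1 hold for any random matrices $\tilde Q_t$ satisfying Assumption 3.3. The next result verifies that assumption from the first sketching step.

**Proposition 3.4.** *Let $B,B'$ be symmetric with spectra in $[1/\kappa,\kappa]$, and let $1\le\tau\le\kappa d$. For Gaussian or Kaczmarz sketches, the matrix $\tilde Q=(d/\tau)(I-\tilde K)B^{-1}$ has a symmetric mean $Q(B)$, and*

$$
C^{-1}I\preceq Q(B)\preceq CI,\qquad\mathbb E[\tilde Q^\top\tilde Q+\tilde Q\tilde Q^\top]\preceq C\frac d\tau I,\qquad\|Q(B)-Q(B')\|\le C\|B-B'\|,
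$$

*where $C$ depends only on $\kappa$.*

Put $\lambda=1/(32\kappa^2)$. Let $c_0\in(0,\lambda]$ be a sufficiently small constant depending only on $\kappa$. Positive nonincreasing sequences $(h_t,\eta_t)$ are *admissible* if, for some $t_0\ge1$, both $b_t:=(t+t_0)h_t$ and $(t+t_0)\eta_t$ are nondecreasing, and

$$
d\eta_0\le c_0,\qquad h_t\le c_0\eta_t,\qquad b_0\ge1/c_0.\tag{7}
$$

The ratio $h_t/\eta_t$ need not vanish. Fix any $D\ge(1+\mathbb E\|\Delta_0\|^2+\mathbb E\|m_{-1}\|^2)/(d\eta_0)$.

**Theorem 3.5.** *Under Assumptions 3.1–3.3 with admissible stepsizes,*

$$
\mathbb E\|x_t-x^\star\|^2+\mathbb E\|m_t\|^2\le Cd\eta_t\qquad\text{for all }t\ge0,
$$

*where $C$ depends only on $\kappa$ and $D$.*

In particular, stepsizes of order $1/(t+d)$ give the last iterate a mean squared error of $O(d/t)$ with one sketch per sample.

## 4 Optimal Statistical Efficiency at the Optimal Sample Size

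### 4.1 A finite-sample linear representation

Fix a deterministic matrix $Q$ obeying the first two bounds of Assumption 3.3, and let

$$
\delta^2=\sup_{t\ge0}\frac{\mathbb E\|Q_t-Q\|^2}{d\eta_t}.
$$

Call the solver *frozen* if each $\tilde Q_t$ is independent of $\mathcal F_{t-0.5}$, has mean $Q$, and satisfies $\mathbb E\tilde Q_t\tilde Q_t^\top\preceq\kappa dI$. Define

$$
\mathsf M=\frac{\eta_n}{h_n}+\sum_{t=n}^{T-1}\eta_t,\qquad
\mathsf V=\frac1{h_T}+\sum_{t=n}^{T-1}b_t^{-2}+d\,\mathsf M,\qquad
\mathsf I=\frac1{h_n}\exp\Big(-\lambda\sum_{t<n}h_t\Big).
$$

**Theorem 4.1.** *Under the conditions of Theorem 3.5, fix $n\ge0$. For every $T>n$ there is a decomposition $N(\bar x_{n,T}-x^\star-L_{n,T})=U_T+W_T$ with*

$$
\mathbb E\|U_T\|^2\le C(d\,\mathsf V+\mathsf I^2),\qquad\|U_T\|_{\rm w}^2\le C(\mathsf V+d^2\mathsf M+\mathsf I^2),\qquad\mathbb E\max_{n<T'\le T}\|W_{T'}\|\le C(1+\delta)d\,\mathsf M.
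$$

*If $f$ is quadratic and the solver is frozen, then $W_T=0$ and $\|U_T\|_{\rm w}^2\le C(\mathsf V+\mathsf I^2)$. The constant $C$ depends only on $\kappa$ and $D$.*

We now choose stepsizes that do not depend on the horizon. Given $b\ge1/c_0$ and $n$, set $t_0=bd/c_0^2$, $s=n+t_0$ and

$$
h_t=\frac b{t+t_0}\max\Big\{1,\frac{t+t_0}s\Big\}^{1/3},\qquad\eta_t=\frac{h_t}{c_0},\qquad\varphi_t=\frac d\tau h_t.\tag{8}
$$

The eventual decay $t^{-2/3}$ is the familiar choice for averaged SGD (Moulines and Bach, 2011). We allow two Hessian approximations.

- **(B1)** $B_t$ is the Hessian average clipped to $[1/\kappa,\kappa]$, refreshed at least once every $d$ iterations. Sample Hessians are unbiased, and $\mathbb E\exp(|v^\top(\nabla^2F(x;\xi)-\nabla^2f(x))v|/\kappa)\le2$ for all $x$ and all unit $v$.
- **(B2)** $B_t=B$ is any fixed symmetric matrix with spectrum in $[1/\kappa,\kappa]$, such as a clipped pilot estimate. Nothing is assumed about sample Hessians.

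Under (B2) with one Kaczmarz sketch, an iteration costs one gradient and $O(d)$ further operations. The following is our main result.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold, together with (B1) or (B2). Let $\|x_0-x^\star\|\le\kappa$ and $m_{-1}=0$. Run (5) with stepsizes (8), Gaussian or Kaczmarz sketches, and any $1\le\tau\le d$. There are $c_0$ and $C$, depending only on $\kappa$, such that the following hold for all $d$ and all $T\ge2s$.*

**(a)** *If $b=1/c_0$ and $n=0$, so that $s\asymp d$, then*

$$
\mathbb E\|\bar x_{0,T}-x^\star-L_{0,T}\|\le C\sqrt{\frac dT}\Big(\frac dT\Big)^{1/6}.
$$

**(b)** *If $b=1/c_0$ and $n=d^2$, so that $s\asymp d^2$, then*

$$
\sup_{\|v\|=1}\mathbb E|v^\top(\bar x_{n,T}-x^\star-L_{n,T})|\le\frac C{\sqrt T}\Big(\frac{d^2}T\Big)^{1/6}.
$$

**(c)** *Let $f$ be quadratic and let (B2) hold. If $b=\log(ed)/c_0$ and $n=\lceil2t_0\rceil$, so that $s\asymp d\log d$, then*

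$$
\sqrt T\,\|\bar x_{n,T}-x^\star-L_{n,T}\|_{\rm w}+\big\|N\,\mathbb E(\bar x_{n,T}-x^\star)(\bar x_{n,T}-x^\star)^\top-\Omega\big\|\le C\Big(\frac{d\log d}T\Big)^{1/6}.
$$

When $\Omega\succeq I/\kappa$, the statistic $L_{n,T}$ has root-mean-square size of order $\sqrt{d/T}$ in norm and $T^{-1/2}$ in each direction. The sixth roots are then relative errors. In each case the discarded fraction $n/T$ vanishes with them.

### 4.2 Asymptotic normality and lower bounds

Theorem 4.1 also applies to the original stepsizes and clipping rule of WYN.

**Corollary 4.3.** *Fix $d$. Under (W1)–(W4) with only $q_g=2$,*

$$
\sqrt T(\bar x_{0,T}-x^\star-L_{0,T})=O_p\big(T^{-(1-\varphi)/2}+T^{-(\eta-1/2)}\big),
$$

*and so $\sqrt T(\bar x_{0,T}-x^\star)\xrightarrow{d}\mathcal N(0,\Omega)$. For Gaussian or Kaczmarz sketches, (W3) can be dropped and every $\tau\ge1$ is allowed.*

For confidence intervals we use the random scaling of Lee et al. (2022), which Du et al. (2026) applied to sketched Newton without gradient averaging. For a unit vector $v$, define

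$$
\hat V=\frac1{N^2}\sum_{k=1}^N\Big(\sum_{t=n}^{n+k-1}v^\top(x_t-\bar x_{n,T})\Big)^2 .
$$

It can be updated from a constant number of running scalar sums.

**Corollary 4.4.** *Let the problem, $d$ and $v$ vary with $T$, with $\kappa$ fixed. Suppose $v^\top\Omega v$ is bounded away from zero and the variables $(v^\top(B^\star)^{-1}\nabla F(x^\star;\xi))^2$ are uniformly integrable. Assume the setting of Theorem 4.2(b) with $d^2=o(T)$, or that of Theorem 4.2(c) with $d\log d=o(T)$. Then*

$$
\frac{\sqrt N\,v^\top(\bar x_{n,T}-x^\star)}{\sqrt{v^\top\Omega v}}\xrightarrow{d}\mathcal N(0,1),\qquad
\frac{\sqrt N\,v^\top(\bar x_{n,T}-x^\star)}{\sqrt{\hat V}}\xrightarrow{d}\frac{\mathbb W(1)}{\big(\int_0^1(\mathbb W(u)-u\mathbb W(1))^2du\big)^{1/2}},
$$

*where $\mathbb W$ is standard Brownian motion. Both limits also hold in the setting of Corollary 4.3, with $n=0$, for each fixed $v$ with $v^\top\Omega v>0$.*

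The sample sizes in Theorem 4.2 cannot be lowered. Part (a) below adapts to stochastic optimization a construction of Nemirovski (2000) for smooth functionals; see also Koltchinskii and Zhilova (2021).

**Theorem 4.5.** **(a)** *There is an absolute constant $c>0$ with the following property. For all $T\ge d$, there are a loss $F$ and finitely many data laws, each satisfying Assumptions 3.1, 3.2 and the Hessian conditions in (B1) with $\kappa=2$, and having $\|x^\star\|\le1$ and $\Omega=I$. For every $n<T$ and every estimator $\hat x$ based on $\xi_0,\dots,\xi_{T-1}$, one of these laws gives*

$$
\mathbb P\big(|\mathbf e_1^\top(\hat x-x^\star-L_{n,T})|\ge c\,d/T\big)\ge1/4.
$$

**(b)** *Run (5) with $B_t=I$, Kaczmarz sketches and $x_0-x^\star=\mathbf e_1$. For any stepsizes and any $n\le T/2$,*

$$
N\,\mathbb E\big(\mathbf e_1^\top(\bar x_{n,T}-x^\star)\big)^2\ge\tfrac12T(1-1/d)^{\tau T}.
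$$

The remainder $d/T$ in (a) is $o(\sqrt{d/T})$ only if $T/d\to\infty$, and is $o(T^{-1/2})$ only if $T/d^2\to\infty$. The bound in (b) diverges as $d\to\infty$ whenever $d\le T\le(1-\epsilon)(d/\tau)\log d$ for a fixed $\epsilon>0$. So the logarithm in Theorem 4.2(c) is necessary for fixed $\tau$, even when $B=B^\star=I$.

## 5 Conclusion

With gradient averaging, one sketch per sample gives efficiency at the smallest possible order of sample size, both in norm and in each direction. Several questions remain. The thresholds are sharp, but beyond them our relative remainders have exponent $1/6$ while the lower bound has exponent $1/2$. We have not optimized the dependence on $\kappa$, and the stepsizes (8) require an upper bound on it. Coordinate sketches drawn uniformly, rather than by column norms, are covered only under (W3) or when Assumption 3.3 can be checked directly. Finally, we do not know whether Theorem 4.2(c) holds under (B1).

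## Appendix A. Additional Discussion

• **The loss without gradient averaging.** Consider rank-one sketches and evaluate the solver at $B^\star$. The averaged-iterate covariance formula of Du et al. (2026) is

$$
\Sigma=\mathbb E[X\Omega X^\top],\qquad X=(I-K)^{-1}(I-\tilde K).
$$

All inner iterates lie in the span of the vectors $BS_j$, so $X$ has rank at most $\tau$. Since $\mathbb EX=I$,

$$
\operatorname{tr}\Sigma\ge\lambda_{\min}(\Omega)\,\mathbb E\|X\|_F^2\ge\lambda_{\min}(\Omega)\,\mathbb E(\operatorname{tr}X)^2/\tau\ge(d/\tau)\cdot d\lambda_{\min}(\Omega).
$$

Now suppose that $\tau(1-r)^{\tau-2}\le1/8$, as (W3) requires. Taking traces gives $\mu\le1/d$ and $\nu\ge d$, so $r\le1/d$. Hence $8\tau\le e^{\tau/(d-1)}$, which yields $\tau\ge d$ and then $\tau\ge(d-1)\log(8d)$. By (4), $\mathbb E\tilde K^\top\tilde K\preceq I/(4\tau)$, so $\|K\|\le1/2$. Since $X-I=(I-K)^{-1}(K-\tilde K)$, we get $\operatorname{tr}\Sigma\le(1+1/\tau)\operatorname{tr}\Omega$.

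• **Regression models.** Let $F=\ell(a^\top x,y)$, possibly with a ridge term, and let $f$ be strongly convex. Suppose $a$ is sub-Gaussian and that $|\ell''|$, $|\ell'''|$ and $\mathbb E[\ell'(a^\top x^\star,y)^2\mid a]$ are bounded. By Hölder's inequality, the upper bounds in Assumptions 3.1, 3.2 and (B1) reduce to bounds on one-dimensional marginals of $a$. They therefore hold with $\kappa$ free of $d$. This covers linear regression and ridge logistic regression.

## Appendix B. Preparation Lemmas

Below, $C_\kappa$ depends only on $\kappa$ and does not grow as $c_0$ decreases. The constant $C$ may also depend on $D$. We shrink $c_0$ finitely many times, in terms of $\kappa$ alone. For $i\le t$, put $\rho_{t,i}=\exp(-\lambda\sum_{j=i}^{t-1}h_j)$ and $\pi_t=\rho_{t,0}$.

**Lemma B.1.** *For admissible stepsizes, $\sum_th_t=\infty$, and:*

1. *$h_t/h_{t+1}$ and $\eta_t/\eta_{t+1}$ are at most $1+c_0h_t$. Hence $h_i\rho_{t,i}\le h_t$ and $\eta_i\rho_{t,i}\le\eta_t$.*
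2. *$h_{t+1}^{-1}-h_t^{-1}$ and $\eta_{t+1}^{-1}-\eta_t^{-1}$ lie in $[0,1/b_t]$.*
3. *$\sum_{t\ge i}h_t\rho_{t,i}\le2/\lambda$ and $\sum_{i<t}h_i\rho_{t,i}\le1/\lambda$.*
4. *$\sum_{i<t}\rho_{t,i}\le C_\kappa/h_t$ and $\sum_{t\ge i}\rho_{t,i}^2\le C_\kappa/h_i$. For $k\ge i$, $\sum_{t\ge k}h_i\rho_{t,i}^4\le C_\kappa\rho_{k,i}^2$.*

*Proof.* Divergence follows from $h_t\ge b_0/(t+t_0)$. Both ratios in part 1 are at most $1+1/(t+t_0)=1+h_t/b_t$. This gives parts 1 and 2, because $c_0\le\lambda$ and $h_t\le\eta_t$. Part 3 follows by telescoping the inequalities $\pi_t-\pi_{t+1}\ge\lambda h_t\pi_t/2$ and $\pi_{i+1}^{-1}-\pi_i^{-1}\ge\lambda h_i/\pi_i$. Part 4 follows from part 3 and $h_i\rho_{t,i}\le h_t\le h_i$. ∎

**Lemma B.2.** *Let $B^\star$ and $Q$ be as in Section 4.1, with admissible stepsizes. The solution of*

$$
m_t=(1-\eta_t)m_{t-1}+\eta_t(B^\star y_t+a_t),\qquad y_{t+1}=y_t-h_t(Qm_t+a_t')\tag{9}
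$$

*is $y_t=y_t^0+\sum_{i<t}(\Phi_{t,i}a_i+\Phi'_{t,i}a_i')$, where $y^0$ is the solution with zero inputs and the matrices are deterministic. Moreover,*

$$
\|y_t^0\|\le C_\kappa\pi_t^4(\|y_0\|+\|m_{-1}\|),\qquad\|\Phi_{t,i}\|+\|\Phi'_{t,i}\|\le C_\kappa h_i\rho_{t,i}^4,\tag{10}
$$

$$
\Big\|\sum_{t>i}\Phi_{t,i}+(B^\star)^{-1}\Big\|\le C_\kappa/b_i.\tag{11}
$$

*Proof.* The representation follows from linearity.

• **Contraction.** Consider a step with zero inputs. Put $\|y\|_\star^2=y^\top B^\star y$ and $e_t=m_{t-1}-B^\star y_t$. For $h\le\kappa^{-4}$,

$$
\|(I-hQB^\star)y\|_\star^2\le\|y\|_\star^2-(2h/\kappa-h^2\kappa^3)\|B^\star y\|^2\le(1-h/\kappa^2)\|y\|_\star^2.
$$

We have $m_t=B^\star y_t+(1-\eta_t)e_t$ and $e_{t+1}=(1-\eta_t)e_t+h_tB^\star Qm_t$. Therefore

$$
\|y_{t+1}\|_\star\le\Big(1-\frac{h_t}{2\kappa^2}\Big)\|y_t\|_\star+\kappa^3h_t\|e_t\|,\qquad\|e_{t+1}\|\le\Big(1-\frac{\eta_t}2\Big)\|e_t\|+\kappa^3h_t\|y_t\|_\star.
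$$

Let $\Psi_t=\|y_t\|_\star+4\kappa^3(h_t/\eta_t)\|e_t\|$. Combining the two inequalities gives

$$
\begin{aligned}
\|y_{t+1}\|_\star+4\kappa^3\frac{h_t}{\eta_t}\|e_{t+1}\|
&\le\Big(1-\frac{h_t}{2\kappa^2}+4\kappa^6c_0h_t\Big)\|y_t\|_\star+4\kappa^3\frac{h_t}{\eta_t}\Big(1-\frac{\eta_t}4\Big)\|e_t\|\\
&\le\Big(1-\frac{h_t}{4\kappa^2}\Big)\Psi_t.
\end{aligned}
$$

In one step, $h_t/\eta_t$ grows by a factor of at most $1+c_0h_t$. Hence $\Psi_{t+1}\le e^{-4\lambda h_t}\Psi_t$.

From the zero state, a single input $a_i=a$ gives $(y_{i+1},m_i)=(-h_i\eta_iQa,\eta_ia)$. A single input $a_i'=a$ gives $(-h_ia,0)$. In both cases $\Psi_{i+1}\le C_\kappa h_i\|a\|$. This proves (10).

• **Total response.** Take the solution with the single input $a_i=a$. By (10) and Lemma B.1, $\sum_t\|y_t\|\le C_\kappa\|a\|$. Also $\Psi_t/h_t\to0$, so $y_{t+1}/h_t\to0$ and $m_t/\eta_t\to0$.

Put $\vartheta_t=\eta_{t+1}^{-1}-\eta_t^{-1}$. For $t\ge i$ we have $0\le\vartheta_t\le1/b_i\le1/2$, and (9) reads

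$$
B^\star y_t+a\,1_{\{t=i\}}=\eta_t^{-1}m_t-(\eta_t^{-1}-1)m_{t-1}.
$$

Apply the reverse triangle inequality and sum over $t$. This gives $\sum_t(1-\vartheta_t)\|m_t\|\le C_\kappa\|a\|$, so $\sum_t\|m_t\|\le C_\kappa\|a\|$. Summing the identity itself, and then the second equation of (9) divided by $h_t$, gives

$$
B^\star\sum_{t>i}y_t+a=\sum_{t\ge i}m_t-\sum_{t\ge i}\vartheta_tm_t,\qquad Q\sum_{t\ge i}m_t=\sum_{t>i}(h_t^{-1}-h_{t-1}^{-1})y_t.
$$

Since $\|Q^{-1}\|\le\kappa$, Lemma B.1(2) yields (11). ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Proposition 3.4

Call a scalar or matrix function of $B$ *regular* if it is bounded and Lipschitz in spectral norm, with constants depending only on $\kappa$.

• **The parameters.** For Gaussian sketches, let $u$ be uniform on the unit sphere and $\chi(u)=\|Bu\|^{-2}$. For Kaczmarz sketches, let $u$ be uniform on the coordinate vectors and $\chi(u)=d/\|B\|_F^2$. In both cases $d\,\mathbb Euu^\top=I$, and $\chi(u)\in[\kappa^{-2},\kappa^2]$ is regular uniformly in $u$. Define

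$$
Y=d\,\mathbb E[\chi(u)uu^\top],\qquad Y'=d\,\mathbb E\Big[\chi(u)\frac{u^\top Y^{-1}u}{\|Bu\|^2}uu^\top\Big].
$$

Direct computation gives $dZ=BYB$ and $\mathbb E[\tilde ZZ^{-1}\tilde Z]=BY'B$.

For any scalar function $\psi$, the spectrum of $d\,\mathbb E[\psi(u)uu^\top]$ lies between $\inf\psi$ and $\sup\psi$. So $Y$ and $Y'$ are regular and uniformly positive definite. It follows that

$$
d\mu=\lambda_{\min}(BYB)\qquad\text{and}\qquad\nu/d=\max_{v\ne0}\frac{v^\top Y'v}{v^\top Yv}
$$

are regular and bounded away from zero. Hence $dr$ and $\gamma$ are regular.

The matrix $Y$ commutes with $B$. For Kaczmarz sketches it is a multiple of $I$. For Gaussian sketches it is diagonal in an eigenbasis of $B$, by sign symmetry.

• **Upper bounds and continuity.** Put $\theta=\beta(1-\alpha)=(1-r)/(1+r)$. One step of (3) multiplies the pair $(z_j+B^{-1}m,\ v_j-z_j)$ by an independent copy of $I+\tilde J$, where

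$$
\tilde J=\begin{pmatrix}0&\alpha\\0&\theta-1\end{pmatrix}\otimes I-\begin{pmatrix}1&\alpha\\\gamma-1&\alpha(\gamma-1)\end{pmatrix}\otimes\tilde Z.
$$

Let $P$ be the product of the $\tau$ factors. Then $\tilde K$ is its upper left block. The matrix $J=d\,\mathbb E\tilde J$ is regular. Since $\tau\le\kappa d$, so is

$$
\frac d\tau(\mathbb EP-I)=\frac1\tau\sum_{j<\tau}(I+J/d)^jJ.
$$

Thus $Q(B)$ is regular, and $\|\mathbb EP-I\|\le C_\kappa\tau/d$.

Because $\tilde Z^2=\tilde Z$, we have $\mathbb E\tilde J^\top\tilde J\preceq(C_\kappa/d)I$. By independence, $\|\mathbb EP^\top P\|\le(1+C_\kappa/d)^\tau\le1+C_\kappa'\tau/d$. Consequently

$$
\mathbb E(P-I)^\top(P-I)=(\mathbb EP^\top P-I)-(\mathbb EP-I)-(\mathbb EP-I)^\top\preceq C_\kappa(\tau/d)I.
$$

The same argument applies to $P^\top$. This proves both second-moment bounds.

• **Lower bound.** The matrix $K$ is a polynomial in $Z$. Take an eigenvalue $\ell\in[\mu,1]$ of $Z$, and put $k=\alpha(\gamma-1)=(\nu^{-1}-r)/(1+r)$. By (4), $0\le k\le\theta$ and $1-\theta^2\ge r\ge\mu$. The corresponding eigenvalue of $K$ is $p_\tau$, where $(p_0,q_0)=(1,0)$ and

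$$
p_{j+1}=(1-\ell)(p_j+q_j),\qquad q_{j+1}=\theta q_j-k\ell(p_j+q_j).
$$

We claim that $p_\tau^2\le(1+\tau\mu)^{-1}$. If $k=0$, then $p_\tau=(1-\ell)^\tau$ and the claim is clear. Otherwise put $E_j=p_j^2+q_j^2/(\theta k\ell)$. Expansion gives

$$
E_j-E_{j+1}=\Big(2\ell-\ell^2-\frac{k\ell}\theta\Big)(p_j+q_j)^2+q_j^2+\frac{1-\theta^2}{\theta k\ell}q_j^2\ge\mu\Big(p_{j+1}^2+\frac{q_j^2}{\theta k\ell}\Big).
$$

So $E_j\ge E_\tau\ge p_\tau^2$ for $j\le\tau$. Summing over $j<\tau$,

$$
1-p_\tau^2\ge\mu\Big(\sum_{j=1}^{\tau-1}E_j+p_\tau^2\Big)\ge\tau\mu\,p_\tau^2,
$$

which proves the claim. Since $\mu\asymp1/d$ and $\tau\le\kappa d$, we obtain $I-K\succeq C_\kappa^{-1}(\tau/d)I$. As $K$ commutes with $B$, the matrix $Q(B)$ is symmetric and $Q(B)\succeq C_\kappa^{-1}I$. ∎

### C.2 Proof of Theorem 3.5

Let $f^*$ be the convex conjugate of $f$. Its Hessian lies between $I/\kappa$ and $\kappa I$. The gap

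$$
G(x,m)=f(x)+f^*(m)-x^\top m
$$

is the Bregman divergence of $f^*$ between $m$ and $\nabla f(x)$. It is convex and $\kappa$-smooth in each argument separately, and

$$
\frac1{2\kappa}\|m-\nabla f(x)\|^2\le G(x,m)\le\frac\kappa2\|m-\nabla f(x)\|^2.
$$

Write $e_t=m_t-\nabla f(x_t)$, $\varepsilon_t=\varepsilon(x_t;\xi_t)$, $u_t=\mathbb E[f(x_t)-f(x^\star)]$ and $w_t=\mathbb EG(x_t,m_t)$. Then

$$
\mathbb E\|\Delta_t\|^2\le2\kappa u_t,\qquad\mathbb E\|m_t\|^2\le4\kappa(u_t+w_t),\qquad\mathbb E\|\varepsilon_t\|^2\le C_\kappa d(1+u_t).\tag{12}
$$

• **The objective.** Smoothness and Assumption 3.3 give

$$
\mathbb E[f(x_{t+1})\mid\mathcal F_{t-0.5}]\le f(x_t)-\frac{h_t}{2\kappa}\|\nabla f(x_t)\|^2+\frac{\kappa^3h_t}2\|e_t\|^2+\frac{\kappa^2}2dh_t^2\|m_t\|^2.
$$

Using strong convexity, (12) and $dh_t\le c_0^2$, we get

$$
u_{t+1}\le\Big(1-\frac{h_t}{2\kappa^2}\Big)u_t+2\kappa^4h_tw_t.\tag{13}
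$$

• **The gap.** The gradient of $G(\cdot,m_t)$ at $x_t$ is $-e_t$. Hence

$$
\mathbb E[G(x_{t+1},m_t)\mid\mathcal F_{t-0.5}]\le G(x_t,m_t)+h_te_t^\top Q_tm_t+\frac{\kappa^2}2dh_t^2\|m_t\|^2.
$$

The first-order term involves only the mean $Q_t$, which is why no factor $\sqrt d$ is lost. Thus $\mathbb EG(x_{t+1},m_t)\le w_t+C_\kappa h_t(u_t+w_t)$.

Next, $m_{t+1}$ is a convex combination of $m_t$ and $\nabla f(x_{t+1})$, plus the centered term $\eta_{t+1}\varepsilon_{t+1}$. Since $G(x,\nabla f(x))=0$, convexity and smoothness in $m$ give

$$
w_{t+1}\le(1-\eta_{t+1})\mathbb EG(x_{t+1},m_t)+\frac\kappa2\eta_{t+1}^2\mathbb E\|\varepsilon_{t+1}\|^2.
$$

Now use (7), (12), (13) and $\eta_{t+1}\ge\frac34\eta_t$. For a constant $C_1$ depending on $\kappa$ but not on $c_0$,

$$
w_{t+1}\le\big(1-\tfrac34\eta_t\big)w_t+C_1c_0\eta_t(u_t+w_t)+C_1d\eta_t^2.\tag{14}
$$

• **Induction.** We show that $w_t\le Ad\eta_t$ and $u_t\le8\kappa^6Ad\eta_t$. Since $d\eta_0^2\le1$, we have $u_0+w_0\le C_\kappa Dd\eta_0$. So both bounds hold at $t=0$ for some $A=A(\kappa,D)\ge4C_1$.

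Take $c_0\le1/(36\kappa^6C_1)$. If the bounds hold at $t$, then (13) and (14) give

$$
u_{t+1}\le8\kappa^6Ad\eta_t\Big(1-\frac{h_t}{4\kappa^2}\Big),\qquad w_{t+1}\le Ad\eta_t\Big(1-\frac{\eta_t}4\Big).
$$

Since $\eta_{t+1}\ge(1-c_0h_t)\eta_t$, they hold at $t+1$. The theorem follows from (12). ∎

## Appendix D. Proofs of Section 4

### D.1 Proof of Theorem 4.1

• **Decomposition.** Put $\varepsilon_t^\star=\nabla F(x^\star;\xi_t)$ and

$$
\zeta_t=(\tilde Q_t-Q_t)m_t,\qquad p_t=(Q_t-Q)m_t,\qquad R_t=\nabla f(x_t)-B^\star\Delta_t.
$$

Then $(\Delta_t,m_t)$ solves (9) with $a_t=\varepsilon_t+R_t$ and $a_t'=\zeta_t+p_t$. The sequences $\varepsilon_t$, $\varepsilon_t-\varepsilon_t^\star$ and $\zeta_t$ are martingale differences with respect to $(\mathcal F_t)$. Theorem 3.5 and the assumptions give

$$
\begin{gathered}
\|\varepsilon_t\|_{\rm w}\le C,\qquad\|\varepsilon_t-\varepsilon_t^\star\|_{\rm w}^2\le Cd\eta_t,\\
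\mathbb E\|\zeta_t\|^2\le Cd^2\eta_t,\qquad\mathbb E(\|R_t\|+\|p_t\|)\le C(1+\delta)d\eta_t.
\end{gathered}\tag{15}
$$

Let $\Gamma_i$ and $\Gamma_i'$ be the sums of $\Phi_{t,i}$ and $\Phi'_{t,i}$ over $\max(n,i+1)\le t<T$. Lemma B.2 gives the decomposition in the theorem, with

$$
W_T=\sum_{i<T}(\Gamma_iR_i+\Gamma_i'p_i),\qquad U_T=U^{(0)}+U^{(1)}+U^{(2)}.
$$

Here $U^{(0)}=\sum_{t=n}^{T-1}y_t^0$, $U^{(2)}=\sum_{i<T}\Gamma_i'\zeta_i$, and

$$
U^{(1)}=\sum_{i<T}\big(\Gamma_i+1_{\{i\ge n\}}(B^\star)^{-1}\big)\varepsilon_i-\sum_{i=n}^{T-1}(B^\star)^{-1}(\varepsilon_i-\varepsilon_i^\star).
$$

• **General bounds.** Let $\omega_i=\rho_{n,i}^2$ for $i<n$, and $\omega_i=1$ for $i\ge n$. By (10) and Lemma B.1(4), $\|\Gamma_i\|+\|\Gamma_i'\|\le C_\kappa\omega_i$, uniformly in $T$. Using (11) as well,

$$
\|\Gamma_i+(B^\star)^{-1}\|\le C_\kappa(b_i^{-1}+\rho_{T,i}^2)\qquad(n\le i<T).
$$

Lemma B.1 also gives

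$$
\sum_{i<T}\omega_i\eta_i\le C_\kappa\mathsf M,\qquad\sum_{i<n}\omega_i+\sum_{i<T}\rho_{T,i}\le\frac{C_\kappa}{h_T},\qquad\sum_{i\ge0}\omega_i^2\pi_i^2\le C_\kappa\frac{\pi_n^2}{h_n}.\tag{16}
$$

Combining these bounds with (10), (15) and martingale orthogonality, we obtain

$$
\mathbb E\|U^{(0)}\|^2\le C\,\mathsf I^2,\qquad\|U^{(1)}\|_{\rm w}^2\le C\,\mathsf V,\qquad\mathbb E\|U^{(2)}\|^2\le Cd^2\mathsf M.
$$

Since $d\,\mathsf M\le\mathsf V$, both bounds on $U_T$ follow. For every $T'\le T$,

$$
\|W_{T'}\|\le C_\kappa\sum_{i<T}\omega_i(\|R_i\|+\|p_i\|).
$$

By (15) and (16), the right side has expectation at most $C(1+\delta)d\,\mathsf M$.

• **Quadratic objective and frozen solver.** Now $R_t=p_t=0$, so $W_T=0$. By independence,

$$
\mathbb E\zeta_t\zeta_t^\top=\mathbb E\big[(\tilde Q_t-Q)\,\mathbb E[m_tm_t^\top]\,(\tilde Q_t-Q)^\top\big]\preceq\kappa d\,\|m_t\|_{\rm w}^2I.\tag{17}
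$$

Put $q_t=\eta_t+\pi_t^2$, so that $q_i\rho_{t,i}^2\le q_t$ for $i\le t$. We show by induction that $\|m_t\|_{\rm w}^2\le Aq_t$ for a large $A=A(\kappa,D)$. This holds at $t=0$ because $q_0\ge1$.

Suppose it holds before time $t\ge1$. By (10), (15), (17) and Lemma B.1,

$$
\|\Delta_t\|_{\rm w}^2\le C\pi_t^2+\sum_{i<t}h_i^2\rho_{t,i}^8(C+C_\kappa dAq_i)\le(C+C_\kappa dh_0A)q_t,
$$

where $C$ does not depend on $A$. The noise $\varepsilon_t$ is uncorrelated with $(m_{t-1},\Delta_t)$. Convexity of the squared norm therefore gives

$$
\|m_t\|_{\rm w}^2\le(1-\eta_t)\|m_{t-1}\|_{\rm w}^2+\kappa^2\eta_t\|\Delta_t\|_{\rm w}^2+C\eta_t^2.
$$

Since $dh_0\le c_0^2$ and $q_{t-1}\le(1+\eta_t/4)q_t$, the right side is at most

$$
Aq_t\big(1-\tfrac34\eta_t+C_\kappa c_0^2\eta_t\big)+C\eta_tq_t.
$$

This is at most $Aq_t$ for small $c_0$ and large $A$, which completes the induction. By (16), (17) and $dh_n\le1$,

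$$
\|U^{(2)}\|_{\rm w}^2\le Cd\sum_{i<T}\omega_i^2q_i\le C(d\,\mathsf M+\mathsf I^2).
$$

Together with the bounds on $U^{(0)}$ and $U^{(1)}$, this proves the last claim. ∎

### D.2 Proof of Theorem 4.2

By Proposition 3.4, Assumption 3.3 holds after enlarging $\kappa$ by an amount depending only on $\kappa$. We take $\lambda$ and $c_0$ for the enlarged value. The stepsizes (8) are admissible with $d\eta_0=c_0$, so $D$ can be chosen in terms of $\kappa$ alone.

• **The constant $\delta$.** Under (B2), the solver is frozen with $Q=Q(B)$, and $\delta=0$.

Under (B1), take $Q=Q(B^\star)$. Whenever the clipping interval contains the spectrum of $B^\star$, Weyl's inequality shows that clipping moves a symmetric matrix $A$ by at most $\|A-B^\star\|$. Hence

$$
\|\mathrm{Clip}(\tilde B_t)-B^\star\|\le2\|\tilde B_t-B^\star\|\le\frac2t\|\Xi_t\|+\frac{2\kappa}t\sum_{i<t}\|\Delta_i\|,\tag{18}
$$

where $\Xi_t=\sum_{i<t}(\nabla^2F(x_i;\xi_i)-\nabla^2f(x_i))$.

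For each unit $v$, the martingale $v^\top\Xi_tv$ has conditionally sub-exponential increments. Bernstein's inequality and a $1/4$-net of the sphere with at most $9^d$ points give

$$
\mathbb P(\|\Xi_t\|>y)\le2\cdot9^d\exp\big(-\min\{y^2/t,y\}/C\big).
$$

So $\mathbb E\|\Xi_t\|^2\le Cdt$ for $t\ge d$. For $t\ge t_0\ge d$ we also have $1/t\le2\eta_t$.

Admissibility gives $\eta_i\le\eta_t(t+1)/(i+1)$ for $i\le t$, so $t^{-1}\sum_{i<t}\sqrt{\eta_i}\le3\sqrt{\eta_t}$. By Theorem 3.5, the right side of (18) has second moment at most $Cd\eta_t$ for $t\ge t_0$.

If $t\ge2t_0$, the latest refresh time $t'$ satisfies $t'\ge t/2\ge t_0$ and $\eta_{t'}\le2\eta_t$. Proposition 3.4 then gives $\mathbb E\|Q_t-Q\|^2\le Cd\eta_t$. If $t<2t_0$, the same bound holds because $d\eta_t\ge c_0/3$ and $Q_t$ is bounded. Thus $\delta\le C$.

• **The rates.** Let $u=(T+t_0)/s\asymp T/s$, and note that $N\ge T/2$. For $t\ge n$,

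$$
h_t=\frac bs\Big(\frac{t+t_0}s\Big)^{-2/3},\qquad b_t=b\Big(\frac{t+t_0}s\Big)^{1/3}.
$$

We also have $db\le s$ and $\sum_{t<n}h_t\ge b\log(s/t_0)$. Therefore

$$
\mathsf M\le Cbu^{1/3},\qquad\mathsf V\le Csu^{2/3},\qquad\mathsf I\le(s/b)(t_0/s)^{\lambda b}.
$$

In cases (a) and (b), $b$ is a constant and $\lambda b\ge1$, so $\mathsf I\le t_0/b\le Cd$.

In case (a), $s\asymp d$. Theorem 4.1 bounds $\mathbb E\|U_T+W_T\|$ by $Cd(T/d)^{1/3}$.

In case (b), $s\asymp d^2$. Theorem 4.1 bounds $\mathbb E|v^\top(U_T+W_T)|$ by $Cd(T/d^2)^{1/3}$.

In case (c), $t_0/s\le1/3$, $\lambda b\ge\log(ed)$ and $s/b\le Cd$. Thus $\mathsf I\le C$, and $\|U_T\|_{\rm w}\le C\sqrt s\,(T/s)^{1/3}$.

Dividing by $N$ gives the three remainder bounds. The covariance bound in (c) follows from the Cauchy–Schwarz inequality, since $N\,\mathbb EL_{n,T}L_{n,T}^\top=\Omega$ and $\|\Omega\|\le\kappa^4$. ∎

### D.3 Proof of Corollary 4.3

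In this proof, constants may depend on $d$, $\tau$ and the problem.

• **The assumptions.** Condition (W1) implies Assumption 3.1. It also implies Assumption 3.2. For $\|x-x^\star\|\le1$, integrate the Hessian noise along the segment from $x^\star$ to $x$. For $\|x-x^\star\|>1$, use the bound on the gradient noise.

Let $K^\star$ be the mean residual matrix at $B^\star$, and put $Q=(d/\tau)(I-K^\star)(B^\star)^{-1}$. Under (W1)–(W4) with $q_g=2$, WYN (Appendices C.1 and D.1) prove that almost surely

$$
\|\tilde K_t\|\le C_K,\qquad\|K_t\|\le\frac{\gamma_{B,t}}{4\Upsilon_{B,t}},\qquad\|K_t-K^\star\|\le L_K\|B_t-B^\star\|\to0,\tag{19}
$$

with deterministic $C_K$ and $L_K$. The second bound gives $v^\top(I-K_t)B_t^{-1}v\ge3\|v\|^2/(4\Upsilon_{B,t})$. In the limit, (W2) gives $\|K^\star\|\le\lambda_{\min}(B^\star)/(4\lambda_{\max}(B^\star))$. So the symmetric part of $Q$ is positive definite too. For Gaussian or Kaczmarz sketches without (W3), we use Proposition 3.4 in place of (19).

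• **Localization.** Fix an integer $M$. Let $\varsigma$ be the first time $t$ at which either of the following occurs:

- the clipping interval is not contained in $[1/M,M]$;
- $t\ge M$ and the interval misses an eigenvalue of $B^\star$.

Then $\{\varsigma\le t\}\in\mathcal F_{t-1}$, and (W2) gives $\mathbb P(\varsigma=\infty)\to1$ as $M\to\infty$.

Modify the algorithm by setting $\tilde Q_t=Q$ for $t\ge\varsigma$. The modified process satisfies Assumptions 3.1–3.3 for some $\kappa$ depending on $M$. By induction, it has finite second moments at every time.

Restart the clock at a large deterministic time $k\ge M$. Since $0<\eta<\varphi<1$, the remaining stepsizes are admissible with $t_0=k+1$. Theorem 3.5 gives $\mathbb E\|\Delta_t\|^2=O(\eta_t)$. By (W1) and martingale orthogonality in Frobenius norm, $\mathbb E\|\Xi_t\|^2=O(t)$ along the modified path.

For $t\ge k$, inequality (18) applies on $\{\varsigma>t\}$, and $Q_t=Q$ on the complement. Hence $\delta<\infty$.

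• **The rate.** Apply Theorem 4.1 from time $k$, with no further burn-in. We have $\mathsf I=O(1)$, $\mathsf M=O(T^{1-\eta})$ and $\mathsf V=O(T^\varphi)$. The first $k$ terms contribute $O_p(1)$. So, for the modified process,

$$
T(\bar x_{0,T}-x^\star-L_{0,T})=O_p(T^{\varphi/2}+T^{1-\eta}).
$$

The two processes agree on $\{\varsigma=\infty\}$, whose probability is arbitrarily close to one. The rate therefore holds for the original process. Normality follows from the central limit theorem for $L_{0,T}$. ∎

### D.4 Proof of Corollary 4.4

For $0<u\le1$, define

$$
X_N(u)=(Nv^\top\Omega v)^{-1/2}\sum_{t=n}^{n+\lceil uN\rceil-1}v^\top\Delta_t.
$$

Define $Y_N$ in the same way, with $-(B^\star)^{-1}\varepsilon_t^\star$ in place of $\Delta_t$. Uniform integrability gives the Lindeberg condition, so $Y_N$ converges to $\mathbb W$ by the invariance principle for triangular arrays.

The quantities $\mathsf M$ and $\mathsf V$ are nondecreasing in $T$, and $\mathsf I$ does not depend on $T$. Theorem 4.1 and the estimates in Appendix D.2 therefore give

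$$
\max_{n<T'\le T}\mathbb E(v^\top U_{T'})^2=o(N),\qquad\mathbb E\max_{n<T'\le T}\|W_{T'}\|=o(\sqrt N).
$$

Thus $X_N(1)-Y_N(1)$ and $\|X_N-Y_N\|_{L^2[0,1]}$ tend to zero in probability. Since

$$
\frac{\hat V}{v^\top\Omega v}=\int_0^1\Big(X_N(u)-\frac{\lceil uN\rceil}NX_N(1)\Big)^2du,
$$

both limits follow from the continuous mapping theorem. In the setting of Corollary 4.3, apply the same argument to the modified process of Appendix D.3, whose first $k$ terms are negligible, and let $M\to\infty$. ∎

### D.5 Proof of Theorem 4.5

• **Proof of part (a).** Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put $\psi(z)=z_1\chi(\|z\|^2)$. Its second and third derivatives are bounded in operator norm by an absolute constant $C_\psi\ge1$.

Let $\varrho=\frac12\sqrt{d/T}$, $\epsilon=\varrho/4$ and $c_1=1/(2C_\psi)$. By comparing volumes, a maximal $2\epsilon$-separated subset of the ball of radius $\varrho$ about the origin has at least $2^d$ points. Label $2^d$ of them as $\theta_\sigma$, for $\sigma\in\{-1,1\}^d$. The data laws are $\mathcal N(\theta_\sigma,I)$.

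Let $\sigma$ be uniform, and write $\mathcal I$ for mutual information. The signs $\sigma_j$ are independent, so

$$
\sum_{j=1}^d\mathcal I(\sigma_j;\xi_0,\dots,\xi_{T-1})\le\mathcal I(\sigma;\xi_0,\dots,\xi_{T-1})\le T\varrho^2/2=d/8.
$$

Fix an index $j$ whose term is at most $1/8$. By Pinsker's inequality, the joint law of $\sigma_j$ and the data is within $1/4$ in total variation of the product of its marginals. Hence every guess of $\sigma_j$ is wrong with probability at least $1/4$.

Define the loss

$$
F(x;\xi)=\frac12\|x\|^2-\xi^\top x-c_1\epsilon^3\sum_{\sigma'}\sigma'_j\,\psi\Big(\frac{x-\theta_{\sigma'}}\epsilon\Big).
$$

The supports of the summands have disjoint interiors. So $\nabla^2F$ is nonrandom, lies within $1/2$ of $I$, and is $1/2$-Lipschitz. Under the law indexed by $\sigma$, the gradient noise is $\theta_\sigma-\xi$ at every $x$. All the stated assumptions therefore hold with $\kappa=2$.

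Within distance $\epsilon/2$ of $\theta_\sigma$, we have $\nabla f(x)=x-\theta_\sigma-c_1\epsilon^2\sigma_j\mathbf e_1$. Since $c_1\epsilon^2<\epsilon/2$, it follows that

$$
x^\star=\theta_\sigma+c_1\epsilon^2\sigma_j\mathbf e_1,\qquad B^\star=\Omega=I,\qquad x^\star+L_{n,T}=\bar\xi+c_1\epsilon^2\sigma_j\mathbf e_1,
$$

where $\bar\xi=N^{-1}\sum_{t=n}^{T-1}\xi_t$. In particular, $\|x^\star\|\le1$.

Whenever $|\mathbf e_1^\top(\hat x-x^\star-L_{n,T})|<c_1\epsilon^2$, the sign of $\mathbf e_1^\top(\hat x-\bar\xi)$ equals $\sigma_j$. This inequality must therefore fail with probability at least $1/4$ on average over $\sigma$, and hence for some $\sigma$. Since $c_1\epsilon^2=c_1d/(64T)$, part (a) follows.

• **Proof of part (b).** When $B_t=I$, the coordinates are drawn uniformly, and the output of (3) is supported on the coordinates drawn. With probability $(1-1/d)^{\tau T}$, the first coordinate is never drawn in $T$ iterations. On that event, $\mathbf e_1^\top(\bar x_{n,T}-x^\star)=1$. Since $N\ge T/2$, the bound follows. ∎
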